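# Structural Consistency Beyond Groups: A Dichotomy for Corrupted Pairwise Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust group synchronization finds corrupted measurements by testing cycles for consistency. We determine how far this principle extends to other algebraic structures. The nodes of an Erdős–Rényi graph carry i.i.d. states in $\mathbb R^a$. A clean edge reports $b$ algebraically independent rational functions of its two states, symmetric up to a change of coordinates. A corrupted edge reports an independent outlier. States and outliers have mildly regular densities.

For every such model, the sharp threshold for exact recovery of all true measurements is mean clean degree $\log n$. Efficient detection obeys a dichotomy, which the rank of one Jacobian decides. Suppose a measurement constrains a single endpoint, or transports part of the state across the edge as a group ratio does. Then, for every fixed $\varepsilon>0$, all corrupted edges can be found in polynomial time at clean degree $n^\varepsilon$. In every other model this is possible at clean degree $n^{1-b/a+\varepsilon}$, but there is a low-degree barrier. If the outlier law overlaps the clean law, then for some $c>0$ all estimators of coordinate degree $n^c$ fail on the complete graph at clean degrees between $1$ and $n^c$.

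## 1 Introduction

Many problems in 3D vision and statistics involve hidden states $x_1,\dots,x_n$ and measurements on the edges of a graph $G([n],E)$. A clean edge $ij$ reports $y^*_{ij}=\varphi(x_i,x_j)$ for a known map $\varphi$, and a corrupted edge reports an unrelated value. Group synchronization is the case $\varphi(g,h)=gh^{-1}$. Other choices give low-rank matrices, distances, camera directions and fundamental matrices.

Let $Y_{ij}$ be the reported value and let $d(y,y')=\min(1,|y-y'|)$. The corruption level of an edge is
$$s^*_{ij}=d(Y_{ij},y^*_{ij}).$$
*Detection* asks for the set $E_g$ of clean edges, and *estimation* asks for the values $s^*_{ij}$. We observe each pair with probability $p$ and corrupt each observed pair with probability $q$. The clean graph then has edge probability
$$\rho=p(1-q).$$

The DESC method of Shi, Wyeth and Lerman [20] addresses both tasks for groups, using the fact that clean ratios multiply to the identity around a triangle. Its authors suggested that such "structural consistency" should extend to constraints like low rank and coplanarity. They also raised the problem of reaching the information-theoretic sample complexity. We ask for which maps $\varphi$ efficient consistency tests can approach that limit. We answer this for rational maps, at the level of exponents, with low coordinate degree as the model of efficiency in the negative direction.

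### 1.1 Previous Works

For compact Lie groups, the global minimum of DESC recovers the corruption levels once $n\rho^2\ge10\log n$ [20]. That work builds on cycle-edge message passing [15]. For differences over large finite groups, Chen, Suh and Goldsmith [5] related the information limit to connectivity of the clean graph, and Chen and Goldsmith [4] approached it by testing cycles.

Outside groups, recovery guarantees have mostly been proved for one structure at a time. For camera directions, the guarantees in [10, 17] tolerate adversarial corruption but need $p$ at least of order $\sqrt{\log n/n}$. Outlier rejection by invariants appears in [19], and circuit polynomials for matrix completion in [13]. Identifiability under general algebraic constraints, without outliers, is studied in [6]. Lew, Nevo, Peled and Raz [16] found the sharp threshold for Euclidean rigidity of random graphs, and we adapt their closure argument. The use of small subgraphs with a tuned density is familiar from densest subgraph problems [1] and block models with many communities [2].

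Low-degree lower bounds for estimation were introduced by Schramm and Wein [18]. We use the dual-certificate approach of Sohn and Wein [21], including their reduction to connected index sets, for the larger class of functions of low coordinate degree [14]. The main difficulty here is that clean measurements on a subgraph can have a singular joint law, for which no formula is available.

### 1.2 This Work

We call $\varphi$ *mixing* if a measurement neither constrains a single endpoint nor transports part of the state. Under the model of §2.1 we prove the following.

- Mixing is equivalent to a rank condition on a path with $a$ edges (Proposition 2.2).
- For every $\varphi$, exact recovery of all true measurements has the sharp threshold $n\rho=\log n$. The decoder takes exponential time (Theorem 2.3).
- Exact detection and consistent estimation take polynomial time when $\varphi$ is not mixing and $n\rho\ge n^\varepsilon$. For mixing $\varphi$, it suffices that $n\rho\ge n^{1-b/a+\varepsilon}$ (Theorem 2.4 and Corollary 2.6).
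- For every mixing $\varphi$, under an overlap condition, low-degree estimators fail when $q$ is close to $1$ and $1\le n\rho\le(1-q)^{-c}$ (Theorem 2.7).

These results are proved in §2. We classify the standard examples in §3 and discuss limitations in §4.

## 2 Structural Consistency for Rational Measurements

### 2.1 Preliminaries

A *structure* is a real rational map $\varphi:\mathbb R^a\times\mathbb R^a\dashrightarrow\mathbb R^b$ with two properties:

- its $b\ge1$ coordinates are algebraically independent;
- $\varphi(x',x)=\iota(\varphi(x,x'))$ for a rational involution $\iota$.

A random vector is *moderate* if its norm has a finite moment of some positive order. Products of moderate variables are moderate, by Hölder's inequality. A random vector $X$ is *tame* if it has a density $f$ and both $X$ and $f(X)$ are moderate. Gaussian laws and uniform laws on boxes are tame, and so is any tuple of independent tame vectors.

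Fix tame laws $\pi$ on $\mathbb R^a$ and $\mu$ on $\mathbb R^b$, with $\mu$ invariant under $\iota$. We use the same letters for their densities. The states $x_i$ are i.i.d. from $\pi$. Independently for $i<j$,
$$
Y_{ij}=\begin{cases}y^*_{ij}&\text{with probability }\rho,\\ \text{a fresh sample from }\mu&\text{with probability }pq,\\ \perp\ \text{(unobserved)}&\text{with probability }1-p.\end{cases}
$$
We set $Y_{ji}=\iota(Y_{ij})$, and $z_{ij}$ is the indicator of the first case. The triple $(\varphi,\pi,\mu)$ is fixed, while $p$ and $q$ may depend on $n$. "With high probability" (w.h.p.) refers to $n\to\infty$.

Only the low-degree barrier needs the *overlap condition* that $1/\mu(y^*_{12})$ is moderate. By the next lemma, the law of $y^*_{12}$ is always an admissible choice of $\mu$ and satisfies this condition. For $SO(D)$ in Cayley coordinates with Haar states, that choice gives the uniform corruption model of [20]. See [9] for much finer results in the direction of part (b).

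**Lemma 2.1.** *Let $X\in\mathbb R^N$ be tame with density $f$.*

*(a) The variable $1/f(X)$ is moderate, and so is $R(X)$ for every rational function $R$.*

*(b) If $F$ is a rational map with algebraically independent coordinates, then $F(X)$ is tame.*

*Proof.* The positive constants $c,C$ may change from line to line. Since $f\in L^{1+\eta}$ for some $\eta>0$, Hölder's inequality gives $\Pr(X\in A)\le C\operatorname{vol}(A)^c$. Also $\Pr(|X|>r)\le Cr^{-c}$.

(a) We have $\Pr(f(X)\le t)\le Cr^{-c}+Ctr^N$. After a linear change of coordinates, a polynomial $P$ of degree $D\ge1$ is a constant multiple of one that is monic in the first variable. Hence $\{|P|\le t,\ |x|\le r\}$ has volume at most $Cr^{N-1}t^{1/D}$. Taking $r$ to be a small power of $1/t$ shows that $1/f(X)$ and $1/P(X)$ are moderate. Polynomials in $X$ are moderate, so their ratios are too.

(b) Append coordinate functions to $F$ to obtain a map to $\mathbb R^N$ with Jacobian determinant $J\not\equiv0$. By Bézout's theorem, its fibers have boundedly many points with $J\ne0$. For $r\ge1$, a change of variables gives
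$$\operatorname{vol}\{|x|\le r,\ |J|\ge1/r,\ F(x)\in A\}\le Cr^{N+1}\operatorname{vol}(A).$$
Applying (a) to $1/J$ and optimizing $r$ yields $\Pr(F(X)\in A)\le C\operatorname{vol}(A)^c$. Thus $F(X)$ has a density $g$. The set $\{g>s\}$ has volume at most $1/s$, so $g(F(X))$ is moderate. Finally, $F(X)$ is moderate by (a). ∎

### 2.2 Mixing and a Rank Test

In algebraic arguments we treat the coordinates of the states as indeterminates. Write $\operatorname{td}(A\mid B)$ for the transcendence degree of $\mathbb R(A,B)$ over $\mathbb R(B)$, and put
$$I(A;B\mid C)=\operatorname{td}(A\mid C)-\operatorname{td}(A\mid B,C).$$
Like mutual information, $I$ is symmetric and nonnegative and obeys the chain rule. We say that

- $\varphi$ *leaks* if $\operatorname{td}(\varphi(x,x')\mid x)<b$;
- $\varphi$ *transports* if $\operatorname{td}(u(x)\mid u(x'),\varphi(x,x'))=0$ for some nonconstant rational map $u$ on $\mathbb R^a$;
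- $\varphi$ is *mixing* if it does neither.

A leak confines one endpoint to a proper subvariety determined by the measurement. Transport means that the measurement and $u(x')$ determine $u(x)$ up to finitely many choices.

**Proposition 2.2.** *A structure is mixing if and only if the Jacobian of*
$$(x_1,\dots,x_{a-1})\mapsto\big(\varphi(x_0,x_1),\dots,\varphi(x_{a-1},x_a)\big)\tag{1}$$
*has rank $ab$ at a generic point $(x_0,\dots,x_a)$. In particular, mixing requires $b<a$.*

The proof uses algebraic versions of two facts from information theory: concavity of conditional entropy along a stationary Markov chain, and the double Markovity lemma [7].

*Proof.* Take states $x_j$ for $j\in\mathbb Z$ and put $y_j=\varphi(x_{j-1},x_j)$. By the Jacobian criterion, the rank condition says that the coordinates of $x_0,x_a,y_1,\dots,y_a$ are algebraically independent. This excludes a leak. It also excludes transport, which would make $u(x_0)$ algebraic over $y_1,\dots,y_a,x_a$.

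Conversely, suppose that there is no leak and the rank condition fails. We construct $u$.

*The dependence between the ends stabilizes.* We have $\operatorname{td}(y_j\mid x_{j-1})=\operatorname{td}(y_j\mid x_j)=b$. Applying the chain rule outward from an interval $[i,j]$ shows that the measurements outside it are algebraically independent over $x_i,\dots,x_j$. Let $y$ collect the measurements on a sufficiently long interval. Then
$$h_{j-i}:=\operatorname{td}(x_j\mid x_i,y_{i+1},\dots,y_j)=\operatorname{td}(x_j\mid x_i,y).$$
The two sides of a node are independent over its state, so $I(x_{<i};x_{>i}\mid x_i,y)=0$. It follows that
$$h_{\ell+1}-h_\ell=I(x_1;x_{\ell+1}\mid x_0,y),$$
and that this nonnegative integer is nonincreasing in $\ell$. Now $h_0=0$, and failure of the rank condition means $h_a<a$. Hence there is $\kappa\ge1$ with $h_\ell=a-\kappa$ for all $\ell\ge a$.

*The dependence comes from a function of one state.* Let $\ell=a+1$, and put
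$$A=(x_{-\ell},y_{1-\ell},\dots,y_0),\qquad F=(y_1,\dots,y_\ell,x_\ell).$$
Both tuples have transcendence degree $a+b\ell$. From $h_\ell=h_{2\ell}=a-\kappa$ and the independence of $A$ and $F$ over $x_0$, we get
$$I(A;x_0)=I(A;F)=I(A;x_0,F)=\kappa.$$

Work in an algebraic closure $\Omega$ of the field generated by all states. The loci of the point $A$ over $\overline{\mathbb R(x_0)}$ and over $\overline{\mathbb R(F)}$ are absolutely irreducible. Each contains the locus $Z$ of $A$ over $\overline{\mathbb R(x_0,F)}$ and has the same dimension, so each equals $Z$. A variety has a smallest field of definition [24]. Therefore $Z$ is defined over
$$K=\overline{\mathbb R(x_0)}\cap\overline{\mathbb R(F)}.$$
This gives $I(A;K)\ge\kappa$, so $\operatorname{td}(K)\ge\kappa$.

The minimal polynomial over $\mathbb R(x_0)$ of an element of $K$ stays irreducible when the other states are adjoined. Its roots are therefore conjugate under automorphisms of $\Omega$ that fix all states, and these automorphisms preserve $K$. So its coefficients lie in $K\cap\mathbb R(x_0)$. Thus there is a tuple $u(x_0)$ of $\kappa$ algebraically independent rational functions that is algebraic over $F$.

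*This function is transported.* Write $u_i=u(x_i)$ and $F'=(y_2,\dots,y_\ell,x_\ell)$. By shifting indices, $u_1$ is algebraic over $F',x_{\ell+1}$. Since $x_{\ell+1}$ is independent of $(x_1,F')$, the tuple $u_1$ is algebraic over $F'$ alone. Using $h_{\ell-1}=a-\kappa$ and $F=(y_1,F')$,
$$\kappa=I(F';x_0,x_1)\ge I(F';u_1)+I(F';u_0\mid u_1,y_1)=\kappa+\operatorname{td}(u_0\mid u_1,y_1).$$
The last term vanishes, so $\varphi$ transports. ∎

### 2.3 The Information-Theoretic Threshold

**Theorem 2.3.** *Fix any structure and $\varepsilon>0$. If $n\rho\ge(1+\varepsilon)\log n$, then some decoder w.h.p. recovers $E_g$, all $y^*_{ij}$ and all corruption levels exactly. If $n\rho\le(1-\varepsilon)\log n$, then every decoder recovers all $y^*_{ij}$ with probability $o(1)$.*

*Proof.* For a set $F$ of pairs, let $\operatorname{cl}(F)$ consist of the pairs $e$ such that the coordinates of $y^*_e$ lie in the field $\mathbb R(y^*_f:f\in F)$.

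*Chains are short.* We claim that a sequence of pairs, each outside the closure of its predecessors, has length at most $Cn$, where $C$ depends only on $\varphi$. Such a sequence gives fields $K_0\subsetneq K_1\subsetneq\cdots$ inside $L=\mathbb R(x_1,\dots,x_n)$. At most $an$ steps raise the transcendence degree.

Choose a transcendence basis $B$ of $L$ greedily from the measurement coordinates in order, and complete it with state coordinates. If $D$ bounds the degrees in $\varphi$, Bézout's theorem gives $[L:\mathbb R(B)]\le D^{an}$. At an algebraic step $j$, the elements of $B$ not yet chosen are algebraically independent over $K_j$. Hence
$$[K_j(B):K_{j-1}(B)]=[K_j:K_{j-1}]\ge2.$$
There are thus at most $an\log_2D$ algebraic steps, which proves the claim.

Fix $m\ge3$ with $\binom m2>Cm$. By the claim, some edge of an $m$-clique lies in the closure of its other edges. By symmetry, every edge does.

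*The closure is complete.* We now follow the strategy of [16]. Sample uniform pairs one at a time. The expected fraction of pairs outside the closure is nonincreasing, and its sum over all steps is at most $Cn$. It is therefore $o(1)$ after $\lceil n\sqrt{\log n}\,\rceil$ steps.

Split $E_g$ into two parts by fair coins. W.h.p. the closure of each part misses $o(n^2)$ pairs. Hence $\Gamma=\operatorname{cl}(E_g\setminus\{e\})$ misses $o(n^2)$ pairs, simultaneously for all $e$.

All but $o(n)$ nodes have at most $n/(4m)$ non-neighbors in $\Gamma$. Given two such nodes, we can greedily choose $m-2$ more that are adjacent to both and to each other. So the two nodes are adjacent, and $\Gamma$ has a maximal clique $T$ of size $n-o(n)$.

A node with $m-2$ neighbors in $T$ is adjacent to all of $T$. If $s=n-|T|\ge1$, it follows that at most $(m-3)s+1\le ms$ clean edges leave $T$. Choose $\lambda\in(0,1)$ with $(1-\lambda)^2(1+\varepsilon)>1$. By the exponential Markov inequality, the probability that some set of size $1\le s\le\lambda n$ has at most $ms$ outgoing clean edges is at most
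$$\sum_{1\le s\le\lambda n}n^s\lambda^{-ms}e^{-(1-\lambda)s(n-s)\rho}=o(1).$$
Thus w.h.p. every pair $e$ lies in $\operatorname{cl}(E_g\setminus\{e\})$.

*Decoding.* Whenever $e\in\operatorname{cl}(F)$, fix a rational formula $y^*_e=R_{F,e}(y^*_F)$ that is valid for generic states. Accept $e\in E$ if $Y_e=R_{F,e}(Y_F)$ for some such $F\subseteq E\setminus\{e\}$. A corrupted value is atomless and independent of the other data, so it is almost surely rejected. W.h.p. every clean edge is accepted, with $F=E_g\setminus\{e\}$. The same formulas then give all $y^*_{ij}$.

*Converse.* If $n\rho\le(1-\varepsilon)\log n$, then w.h.p. some node $i$ has no clean edge. Given the data, $E_g$ and all other states, $x_i$ still has law $\pi$. By symmetry, $\varphi$ depends on both of its arguments. So the conditional law of $y^*_{ij}$ is atomless, and it cannot be guessed exactly. ∎

### 2.4 Polynomial-Time Detection and Estimation

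A graph $H$ is *dependent* if the coordinates of its clean measurements satisfy a nonzero polynomial equation $P=0$. A dependent graph with no dependent proper subgraph is a *check*. We fix one such $P$ for it and call one of its edges the root. Checks take the place of the triangles in DESC.

Put $\alpha=b/a$ if $\varphi$ is mixing, and $\alpha=1$ otherwise.

**Theorem 2.4.** *Fix $0<\varepsilon<\alpha$ and suppose $\rho\ge n^{-\alpha+\varepsilon}$. There is $C=C(\varphi,\pi,\mu,\varepsilon)$ such that the following hold.*

*(a) An algorithm with $O(n^C)$ arithmetic operations and comparisons outputs exactly $E_g$ w.h.p. It does so even if each observed $Y_{ij}$ and $Y_{ji}$ is perturbed arbitrarily by at most $n^{-C}$.*

*(b) Some sum $f$ of bounded functions, each depending on at most $C$ unperturbed measurements, satisfies $\mathbb E(f-z_{12})^2=o(\rho)$.*

*Proof.* Fix $\beta$ with $1/\alpha<\beta<1/(\alpha-\varepsilon)$. We first find a dependent graph in which every subgraph with $v\ge3$ nodes and $e$ edges satisfies
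$$e-1\le\beta(v-2).\tag{2}$$
Forests satisfy (2), since $\beta>1$.

Suppose $\varphi$ is not mixing. Then the measurements on a path with $\ell$ edges have transcendence degree at most $b\ell-1$ over its two end states, for every $\ell$. This follows as in the first paragraph of the proof of Proposition 2.2. Take the complete graph on $m=2a+2$ nodes and replace each edge by such a path. Its measurements have transcendence degree at most
$$am+\tbinom m2(b\ell-1)<b\ell\tbinom m2,$$
so it is dependent. A subgraph containing a cycle has $v\ge3\ell$ and $e\le v+\binom m2$. Hence (2) holds for large $\ell$.

Suppose $\varphi$ is mixing. There are graphs of arbitrarily large girth and average degree [8]. In one of them, take a minimal subgraph with $be>av$. It is dependent, since it has more measurement coordinates than state coordinates. By minimality, each of its subgraphs has $e-1\le(a/b)v$. Hence (2) holds when the girth is large.

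In either case the graph contains a check $H$, which inherits (2). The algorithm lists all embeddings of $H$ in $G$. It accepts an edge if that edge is the image of the root in an embedding with $|P(Y)|\le n^{-C_1}$, where $C_1$ is chosen next.

*Soundness.* Fix an embedding and condition on which of its edges are clean and which are corrupted. Suppose at least one is corrupted. The clean edges form a proper subgraph, so their measurements are algebraically independent. By Lemma 2.1(b), the whole measurement vector is tame. By Lemma 2.1(a), $1/P(Y)$ is moderate.

There are finitely many corruption patterns and at most $n^{|V(H)|}$ embeddings. For large $C_1$, w.h.p. every embedding containing a corrupted edge therefore has $|P(Y)|>2n^{-C_1}$. Fully clean embeddings have $P(Y)=0$. All measurements are w.h.p. bounded by a fixed power of $n$. So, for large $C$, the perturbations change $P$ by less than $n^{-C_1}$. The test thus passes exactly the fully clean embeddings.

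*Completeness.* This is a standard extension argument [22]. Fix a pair $ij$. Let $X$ count the embeddings of $H$ in the complete graph that send the root to $ij$ and all other edges into $E_g$. Put $\Lambda=\mathbb EX$. Let $\Delta$ be the sum of the joint probabilities over ordered pairs of embeddings that share a non-root edge, including equal pairs.

Let $e(W)$ count the edges of $H$ inside a node set $W$. Grouping pairs of embeddings by their overlap and using (2),
$$\frac{\Delta}{\Lambda^2}=O\Big(\max_W n^{2-|W|}\rho^{1-e(W)}\Big)=O\big((n\rho^\beta)^{-1}\big)=n^{-\Omega(1)}.$$
Here $W$ ranges over the sets of at least three nodes that contain the root. Janson's inequality [11] states that $\Pr(X=0)\le\exp(-\Lambda^2/(2\Delta))$. By a union bound, w.h.p. $X>0$ for every pair. This proves (a).

For (b), let $f$ be $\Lambda^{-1}$ times the number of fully observed embeddings rooted at $12$ with $P(Y)=0$. Almost surely $f=z_{12}X/\Lambda$. Hence $\mathbb E(f-z_{12})^2=\rho\operatorname{Var}(X)/\Lambda^2\le\rho\Delta/\Lambda^2=o(\rho)$. ∎

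The same check can be placed in the quadratic program of DESC, and the argument of [20] carries over. Let $\mathcal C_e$ be the set of embeddings of $H$ in $G$ rooted at $e$, and let $\boldsymbol p_e$ range over probability vectors on $\mathcal C_e$.

**Corollary 2.5.** *Under the assumptions of Theorem 2.4, with unperturbed data, w.h.p. every global minimizer of*
$$\sum_{e\in E}\sum_{J\in\mathcal C_e}\boldsymbol p_e(J)\sum_{e'\in J\setminus\{e\}}s_{e'},\qquad\text{where}\quad s_e=\sum_{J\in\mathcal C_e}\boldsymbol p_e(J)\min(1,|P(Y_J)|),$$
*satisfies $\{e:s_e=0\}=E_g$.*

*Proof.* Each $\mathcal C_e$ contains an embedding whose non-root edges are clean, and choosing these gives the value $0$. A corrupted edge always has $s_e>0$. So a minimizer puts mass only on embeddings with clean non-root edges, which gives $s_e=0$ for clean $e$. ∎

After detection, a standard spectral argument in the style of [3] estimates the corruption levels.

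**Corollary 2.6.** *Under the assumptions of Theorem 2.4, with unperturbed data, a polynomial-time estimator satisfies $|E|^{-1}\sum_{ij\in E}|\hat s_{ij}-s^*_{ij}|\to0$ in probability.*

*Proof.* By Theorem 2.4 we may assume that $E_g$ is known. For a coordinate $\varphi_l$, let $A_{ij}=\tanh\varphi_l(x_i,x_j)$, with $A_{ii}=0$, and let $\tilde A_{ij}=z_{ij}A_{ij}/\rho$. The matrix $\tilde A-A$ is a sum of independent centered matrices of norm at most $1/\rho$, with variance parameter at most $n/\rho$. The matrix Bernstein inequality [23] gives $\|\tilde A-A\|=O(\sqrt{n\log n/\rho})$ w.h.p.

Let $\hat A$ be a best approximation of $\tilde A$ of rank $r=\lceil\log n\rceil$. For any $N$ of rank at most $r$, optimality gives $\|\hat A-N\|_F^2\le2\langle\hat A-N,\tilde A-N\rangle$. Therefore
$$\|\hat A-N\|_F\le2\sqrt{2r}\,\|\tilde A-A\|+2\|A-N\|_F.$$
The first term is $o(n)$. The kernel $\tanh\varphi_l$ is an $L^2(\pi\otimes\pi)$ limit of bounded kernels of finite rank. Taking $N$ from these kernels shows that $\|\hat A-A\|_F=o(n)$ in probability.

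Invert $\tanh$ entrywise to obtain $\hat y_{ij}$, using $0$ where the inverse is undefined. Then $\mathbb E\sum_{i<j}d(\hat y_{ij},y^*_{ij})=o(n^2)$. Set $\hat s_{ij}=0$ on $E_g$ and $\hat s_{ij}=d(Y_{ij},\hat y_{ij})$ elsewhere on $E$. Given the states and $E_g$, each remaining pair is observed with probability at most $p$. The expected total error is thus $o(pn^2)$, while $|E|\sim pn^2/2$ w.h.p. ∎

### 2.5 A Low-Degree Barrier for Every Mixing Structure

A function of the data has *coordinate degree at most $k$* if it is a sum of bounded measurable functions that each depend on at most $k$ of the $Y_e$. We also allow $L^2$ limits of such sums. The class contains every weighted count of consistency tests on subgraphs with at most $k$ edges, however nonlinear the tests are.

**Theorem 2.7.** *Let $\varphi$ be mixing, assume the overlap condition, and put $\tau=1-q$. There are $c,\tau_0\in(0,1)$, depending only on $(\varphi,\pi,\mu)$, with the following property. If $\tau\le\tau_0$ and $1\le n\rho\le\tau^{-c}$, then every $f$ of coordinate degree $k\le\tau^{-c}$ satisfies*

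*(a) $\mathbb E(f-z_{12})^2\ge(1-2\tau^c)\rho$;*

*(b) $\mathbb E(f-\psi)^2\ge\operatorname{Var}(\psi)-\tau^c$ for every measurable $\psi=\psi(x_1,x_2)$ with $|\psi|\le1$.*

The estimator $f=0$ has error $\rho$ in (a). Part (b) covers corruption levels: given that $12$ is corrupted with value $y$, it applies to $\psi=d(y,\varphi(x_1,x_2))=s^*_{12}$.

The proof constructs a random variable of small norm that has the same correlation as the target with every low-degree function. It is built from leaves and long paths, where mixing makes clean measurements resemble outliers.

*Proof.* We may assume that $f$ is a sum of bounded functions. Throughout, $\tau_0$ is sufficiently small.

**Step 1: exposing atypical nodes.** A *piece* is one of two graphs:

- a single edge, with one endpoint as its boundary and the other as its interior;
- a path with $a$ edges, with its two ends as its boundary and the other nodes as its interior.

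For a piece $P$, mixing and Proposition 2.2 show that $(x_{\partial P},y^*_P)$ has algebraically independent coordinates. By Lemma 2.1 it is tame, with some density $g_P$. Given $x_{\partial P}$, the density of $y^*_P$ with respect to $\mu^P$ is
$$L=\frac{g_P}{\prod_{i\in\partial P}\pi(x_i)\prod_{e\in P}\mu(y_e)}.$$
By Lemma 2.1 and overlap, $L$ evaluated at clean data is moderate. Choose $\eta\in(0,1]$ with $\mathbb EL^\eta<\infty$ for both kinds of piece, and put $\delta=\tau^{\eta/8}$. Then
$$\Pr(L>\tau^{-1/2})\le\delta^3,\qquad 1/n\le\rho\le\tau\le\tau^{1/2}\le\delta.$$

Call node $i$ *exposed* if, for the one-edge piece with boundary state $x_i$, we have $\Pr(L>\tau^{-1/2}\mid x_i)>\delta$. Otherwise call it *hidden*. A node is exposed with probability at most $\delta^2$. Let $\mathcal G$ be the event that nodes $1,2$ are hidden and at most $\delta n$ nodes are exposed. Markov's inequality gives $\Pr(\mathcal G^c)\le3\delta$.

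Condition on the set of exposed nodes and on their states, and assume $\mathcal G$. Write $\mathbb E'$ and $\Pr'$ for the conditional expectation and probability. The hidden states are now i.i.d. with density at most $2\pi$.

**Step 2: centered functions and multipliers.** Let $\nu=(pq\,\mu+(1-p)\delta_\perp)/(1-\rho)$, where $\delta_\perp$ is the point mass at $\perp$. Generate the data from independent pairs $\omega_e=(z_e,w_e)$, with $z_e\sim\mathrm{Bernoulli}(\rho)$ and $w_e\sim\nu$ independent. Set $Y_e=y^*_e$ if $z_e=1$, and $Y_e=w_e$ otherwise.

A function $g(y_F)$ is *centered* if its $\nu$-integral in each coordinate vanishes identically. In each coordinate, a function splits into its $\nu$-mean and the remainder. Hence $f$ is a sum of bounded centered functions $g(Y_S)$ with $|S|\le k$.

Put $B_e=(z_e-\rho)/(1-\rho)$, so that $\mathbb EB_e=0$ and $\mathbb EB_e^2\le2\rho$. For centered $g$ and any $F_0\subseteq F$,
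$$\mathbb E'\Big[g(Y_F)\prod_{e\in F_0}B_e\ \Big|\ x\Big]=\rho^{|F|}g(y^*_F).\tag{3}$$

Let $U$ be a set of hidden nodes. A *multiplier for $F$ over $U$* is a function $M$ of $\omega_F$ and of the states at $U$ and at the endpoints of $F$, such that:

- (M1) $M$ has mean zero in each $\omega_e$, $e\in F$, when all other variables are fixed;
- (M2) $\mathbb E'[Mg(Y_F)\mid x_U]=\mathbb E'[g(Y_F)\mid x_U]$ for all bounded centered $g$.

By (3), $\prod_{e\in F}B_e$ is always a multiplier. We need ones of smaller norm.

**Step 3: multipliers for pieces.** Let $P$ be a piece on hidden nodes. Under $\Pr'$ and given $x_{\partial P}$, the vector $y^*_P$ has a density $L'\le2^aL$ with respect to $\mu^P$. Let $h$ be the density of the measure $\mathbf 1\{L\le\tau^{-1/2}\}L'\mu^P$ with respect to $\nu^P$. Let $h^\circ$ be its orthogonal projection onto the centered functions in $L^2(\nu^P)$. Define
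$$M_P=\mathbf 1\{L(x_{\partial P},y^*_P)>\tau^{-1/2}\}\prod_{e\in P}B_e+h^\circ(w_P)\prod_{e\in P}\frac{\rho(1-z_e)}{1-\rho}.$$
Both terms satisfy (M1). Against a centered $g$, they contribute the parts of $\rho^{|P|}\mathbb E'[g(y^*_P)\mid x_{\partial P}]$ on $\{L>\tau^{-1/2}\}$ and on its complement, respectively. So $M_P$ is a multiplier over $\partial P$.

Since
$$\int h^2\,d\nu^P\le\Big(\frac{1-\rho}{pq}\Big)^{|P|}2^a\tau^{-1/2}\quad\text{and}\quad\frac{\rho}{pq}\le2\tau,$$
we obtain
$$\mathbb E'[M_P^2\mid x_{\partial P}]\le2(2\rho)^{|P|}\Big({\Pr}'(L>\tau^{-1/2}\mid x_{\partial P})+2^a\tau^{1/2}\Big).$$
The right side is at most
$$2^{a+3}\delta\,(2\rho)^{|P|}.\tag{4}$$
For a one-edge piece, this holds for every hidden boundary state. For a path, it holds after averaging over the two boundary states.

**Step 4: multipliers for extensions.** Let $U$ be a nonempty set of hidden nodes, and let $F$ be a set of pairs that each have a hidden endpoint. Let $N$ be the set of hidden endpoints outside $U$. Assume that every node of $N$ is joined to $U$ by a path in $F$ through hidden nodes. Let $j$ count the pairs of $F$ with an exposed endpoint. We claim that there is a multiplier with
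$$\mathbb E'[M^2\mid x_U]\le n^{-|N|}(\delta n)^{-j}\theta^{|F|},\qquad\theta=2^{a+4}n\rho\,\delta^\gamma,\quad\gamma=\frac1{3a+3}.\tag{5}$$

Write $|F|=|N|+\xi+j$. Connectivity gives $\xi\ge0$. Let $n_1$, $n_2$ and $n_3$ count the nodes of $N$ whose degree in $F$ is one, two and at least three. The degrees in $N$ sum to at most $2|N|+2\xi+j$, so $n_3\le n_1+2\xi+j$. Hence
$$r:=|F|-n_2=n_1+n_3+\xi+j\le3(n_1+\xi+j).$$

The degree-two nodes of $N$ induce disjoint paths, since each of them is connected to $U$. Each path has two outgoing edges, and only $2r$ edge ends lie at other nodes. So there are at most $r$ paths. Cut them into $\sigma$ node-disjoint segments of $a+1$ nodes, leaving at most $a$ nodes per path. Then $n_2\le(a+1)\sigma+ar$, which gives
$$|F|\le(a+1)(\sigma+r)\le(\sigma+n_1+\xi+j)/\gamma.\tag{6}$$

Take as pieces these $\sigma$ segments and the $n_1$ edges at degree-one nodes, each with the degree-one node as its interior. Let $M$ be the product of their multipliers $M_P$ and of $B_e$ for every remaining $e\in F$. Property (M1) is clear.

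An interior node meets only the edges of its own piece. So, given all states except the interior ones, the pieces and the remaining edges are independent. Removing their factors one at a time by Step 3 and (3) proves (M2).

The boundaries of the segments are disjoint subsets of $N$, so (4) gives
$$\mathbb E'[M^2\mid x_U]\le(2^{a+4}\rho)^{|F|}\delta^{\sigma+n_1}.$$
Since $1/n\le\delta$, we also have $\rho^{|F|}\le(n\rho)^{|F|}n^{-|N|}(\delta n)^{-j}\delta^{\xi+j}$. Together with (6), this proves (5).

**Step 5: the certificate.** For a root set $R$, call a set $S$ of pairs *attached* if each pair has a hidden endpoint and each hidden endpoint is joined to $R$ by a path in $S$ through hidden nodes. Let $V(S)$ consist of $R$ and the hidden endpoints of $S$. For attached $T\subsetneq S$, Step 4 gives a multiplier $M_{T,S}$ for $S\setminus T$ over $V(T)$.

We treat both parts of the theorem together, with the following choices.

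| Part | $R$ | Target $\psi_*$ | $\psi_0$ | Family $\mathcal S$ of sets with at most $k$ pairs |
|---|---|---|---|---|
| (a) | $\{1\}$ | $B_{12}$ | $1$ | attached and containing $12$ |
| (b) | $\{1,2\}$ | $\psi-\mathbb E'\psi$ | $\psi_*$ | attached and nonempty |

Define recursively
$$u_S=\psi_0M_{\emptyset,S}-\sum_{T\in\mathcal S,\ T\subsetneq S}u_TM_{T,S},\qquad u=\sum_{S\in\mathcal S}u_S.$$
Each $u_S$ depends only on $x_{V(S)}$ and $\omega_S$, and has mean zero in every $\omega_e$ with $e\in S$. Thus the $u_S$ are pairwise orthogonal, and $u_T$ is orthogonal to every function of $Y_S$ unless $T\subseteq S$. We claim that
$$\mathbb E'[(\psi_*-u)\,g(Y_S)]=0\quad\text{for all bounded centered }g\text{ with }|S|\le k.\tag{7}$$

First let $S\in\mathcal S$. Condition on $x_{V(T)}$ and $\omega_T$ and apply (M2) in each term of the recursion, with $T=\emptyset$ in the first term. This gives
$$\mathbb E'[u_Sg]=\mathbb E'[\psi_0g]-\sum_{T\in\mathcal S,\ T\subsetneq S}\mathbb E'[u_Tg].$$
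Also $\mathbb E'[\psi_0g]=\mathbb E'[\psi_*g]$, by (3) in part (a) and trivially in part (b). So (7) holds.

For general $S$, let $S_1$ be its largest attached subset. Only the $u_T$ with $T\subseteq S_1$ contribute. The pairs of $S\setminus S_1$ avoid $V(S_1)$, so averaging over their measurements reduces (7) to the case $S=S_1$. If $S_1\notin\mathcal S$, then $12\notin S_1$ in part (a) and $S_1=\emptyset$ in part (b). In both cases no $u_T$ contributes and $\mathbb E'[\psi_*g]=0$. This proves (7).

**Step 6: the norm of the certificate.** Suppose $S\in\mathcal S$ has $s$ pairs, $v$ hidden endpoints outside $\{1,2\}$, and $j$ pairs with an exposed endpoint. Unrolling the recursion writes $u_S$ as a signed sum over at most $s^s$ increasing chains from $\emptyset$ to $S$. Apply (5) to the factors of one term, starting with the last. Since $|\psi_0|\le2$, the term has second moment at most
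$$4n^{|R|-2}\,n^{-v}(\delta n)^{-j}\theta^s.$$
There are at most $n^v(\delta n)^j(s+2)^{2s}$ such sets $S$, and at most $(s+1)^2\le4^s$ choices of $(v,j)$. By orthogonality,
$$\mathbb E'u^2\le4n^{|R|-2}\sum_{s=1}^k(36k^4\theta)^s.$$
Choose $c=\gamma\eta/64$. Then $\delta^\gamma=\tau^{8c}$ and $36k^4\theta=O(\tau^{3c})$. Hence $\mathbb E'u^2\le\tau^{2c}n^{|R|-2}$, and (7) gives
$$|\mathbb E'[\psi_*f]|=|\mathbb E'[uf]|\le\tau^c\,n^{(|R|-2)/2}(\mathbb E'f^2)^{1/2}.$$

We now remove the conditioning. On $\mathcal G$ we have $|\mathbb E'\psi-\mathbb E\psi|\le4\delta^2$. On $\mathcal G^c$ we use the Cauchy–Schwarz inequality and the independence of $z_{12}$ from $\mathcal G$. Since $\sqrt\delta\le\tau^c$ and $1/n\le\rho$,
$$|\operatorname{Cov}(f,z_{12})|=O(\tau^c)\sqrt{\rho\,\mathbb Ef^2},\qquad|\operatorname{Cov}(f,\psi)|=O(\tau^c)\sqrt{\mathbb Ef^2}.$$
Apply these bounds to $f-\mathbb Ef$. Parts (a) and (b) follow from the inequality $\mathbb E(f-Z)^2\ge\operatorname{Var}Z-\operatorname{Cov}(f,Z)^2/\operatorname{Var}f$ and from $\rho\le\tau^c$. ∎

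### 2.6 The Dichotomy

**Corollary 2.8.** *Assume the overlap condition. Let $p=1$ and $1-q=n^{-1+\varepsilon}$ with $0<\varepsilon<1$, so that w.h.p. the data determine all corruption levels. Exactly one of the following holds.*

1. *The Jacobian of (1) has generic rank less than $ab$. For every $\varepsilon$, the set $E_g$ is found w.h.p. in polynomial time, and some estimator of $z_{12}$ of bounded coordinate degree has mean squared error $o(\rho)$.*
2. *The Jacobian has generic rank $ab$. There is $\varepsilon_0>0$ such that, for every $\varepsilon<\varepsilon_0$, all estimators of $z_{12}$ of coordinate degree at most $n^{\varepsilon_0}$ have mean squared error at least $(1-o(1))\rho$.*

*Proof.* Combine Proposition 2.2 with Theorems 2.3, 2.4 and 2.7, taking $\varepsilon_0=c/2$. ∎

## 3 Examples

The table uses Cayley coordinates for rotations and affine charts for projective quantities. Its last column gives the clean density that suffices in Theorem 2.4, up to a factor $n^\varepsilon$.

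| Measurement | $a$ | $b$ | Type | Sufficient $\rho$ |
|---|---|---|---|---|
| Ratio in $SO(D)$ | $\binom D2$ | $\binom D2$ | transports the state | $n^{-1}$ |
| Calibrated relative pose, up to scale | $6$ | $5$ | transports the rotation | $n^{-1}$ |
| Line through two points of the plane | $2$ | $2$ | leaks | $n^{-1}$ |
| Inner product or squared distance in $\mathbb R^D$, $D\ge2$ | $D$ | $1$ | mixing | $n^{-1/D}$ |
| Unsigned direction in $\mathbb R^D$, $D\ge2$ | $D$ | $D-1$ | mixing | $n^{-(D-1)/D}$ |
| Fundamental matrix | $11$ | $7$ | mixing | $n^{-7/11}$ |

The first three rows follow from the definitions. In the last three, the measurement still fills an open set when one state is fixed, so there is no leak.

To exclude transport, note that the differential of a transported map $u$ vanishes on $\ker\partial_x\varphi(x,x')$ for generic $x'$. It therefore suffices that these kernels span $\mathbb R^a$ as $x'$ varies. For inner products, distances and directions, the kernels are $(x')^\perp$, $(x-x')^\perp$ and $\mathbb R(x-x')$, and they do span.

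For fundamental matrices, the states are $3\times4$ cameras up to scale. If $o$ is the center of $x'$, the projective transformation $I+t\,ov^\top$ fixes $x'$. So the kernel contains $(xo)v^\top$ for every $v\in\mathbb R^4$. These matrices span the tangent space as $o$ varies.

Calibration thus changes the side of the dichotomy. In our model, corrupted relative poses can be detected efficiently at any polynomial clean degree, whereas fundamental matrices face a low-degree barrier.

## 4 Conclusion

Every rational pairwise structure has consistency checks of bounded size and, in our model, the same sharp information-theoretic threshold. Low-degree methods reach the exponent of that threshold exactly when the structure leaks or transports, assuming overlap.

The results have three main limitations. First, Theorem 2.7 concerns a restricted class of estimators. Low-degree predictions can fail in problems with exact algebraic structure [12, 25], and we do not prove hardness for all polynomial-time algorithms. Second, the outliers are independent rather than adversarial, and the tolerated noise is polynomially small. Third, the exponent of the running time grows as $\varepsilon$ decreases, and our efficient estimates of nonzero corruption levels are consistent rather than exact.

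We also do not determine the optimal exponent for a given mixing structure. A formula for it in terms of $\varphi$, $\pi$ and $\mu$ is the natural next problem.
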